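# An elementary proof of M-step uniqueness for sparse mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity in a mixture model can be encouraged by a logarithmic penalty on the mixing weights, at the price of an EM algorithm whose M-step is no longer concave. Larsson and Ugander showed that, under a simple condition on document lengths, this M-step still has exactly one stationary point, which is its global maximum. Their proof combines a Hessian computation with the Mountain Pass Theorem. In this work we prove the full theorem in a few lines, by clearing one denominator in the first-order condition and comparing two solutions coordinate by coordinate. The argument needs only that one expected topic count reach the penalty weight. This hypothesis is weaker than the original one, and we show that it is the exact condition for uniqueness to hold at every value of the perturbation parameter.

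## 1 Introduction

Mixture models such as Probabilistic Latent Semantic Analysis (PLSA) [1] describe each document in a corpus by a probability distribution over topics. These descriptions are easiest to interpret when a few topics carry most of the mass. To favor such distributions, Larsson and Ugander [2] introduced the pseudo-Dirichlet prior, which penalizes a probability vector $\boldsymbol x$ by a multiple of $\sum_z\log(\epsilon+x_z)$.

The resulting M-step objective need not be concave. The main theorem of [2] says that it nevertheless has a unique stationary point when the documents are long enough. The proof there bounds the Lagrange multiplier, computes second derivatives, and eliminates a variable, in order to show that every stationary point is a strict local maximum. The Mountain Pass Theorem then excludes a second such point. We know of no other proof in the literature. The same penalty appears in later work on Gaussian mixtures [3], where the M-step is approximated for small $\epsilon$, and on Nonnegative Matrix Factorization (NMF) [4], where it is handled by majorization.

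Our proof uses only the first-order condition, and it borrows two ideas. The first, from Lemma 2 of [2], is that the sign of the multiplier is decisive. The second is classical in convex resource allocation [5], and is applied to convex NMF subproblems in [6]: if every coordinate is monotone in the multiplier, then a sum constraint determines the solution. In those settings monotonicity comes from convexity, which is unavailable here. Our observation is that after the first-order condition is multiplied by $\epsilon+x_z$, both the sign and the monotonicity can be read off from the same equation, whatever the sign of the penalty.

Section 2 sets up the M-step. Section 3 contains the complete proof. Section 4, which the proof does not depend on, shows that the weakened hypothesis is sharp, and Section 5 compares the two arguments.

## 2 Background and preliminaries

### 2.1 MAP PLSA

Let $\mathcal W$, $\mathcal D$ and $\mathcal Z$ be finite sets of words, documents and topics. Word $w$ occurs $n(w,d)$ times in document $d$, whose length is $n(d)=\sum_w n(w,d)$. PLSA models the data by $P(w,d,z)=P(w\mid z)P(z\mid d)P(d)$. Given a current parameter estimate $\theta'$, the E-step produces a probability distribution $P(\cdot\mid w,d,\theta')$ on $\mathcal Z$ for each pair $(w,d)$.

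With independent priors, the M-step updates each document's topic distribution separately. We therefore fix $d$ and denote the unknown weights and the expected topic counts by

$$x_z=P(z\mid d),\qquad c_z=\sum_w P(z\mid w,d,\theta')\,n(w,d).$$

Note that $\sum_z c_z=n(d)$.

### 2.2 The pseudo-Dirichlet prior

The symmetric pseudo-Dirichlet prior with parameters $\alpha_d\in\mathbb R$ and $\epsilon_d>0$ has density proportional to $\prod_z(\epsilon_d+x_z)^{\alpha_d-1}$ on the simplex $\Delta=\{\boldsymbol x: x_z\ge0,\ \sum_z x_z=1\}$. Abbreviate $a=1-\alpha_d$ and $\epsilon=\epsilon_d$. The M-step maximizes

$$G_d(\boldsymbol x)=\sum_z\big[c_z\log x_z-a\log(\epsilon+x_z)\big]$$

over $\Delta$, where $\log 0=-\infty$ and terms with a zero coefficient are omitted. Its Lagrangian is

$$\mathcal L_d(\boldsymbol x;\lambda)=G_d(\boldsymbol x)+\lambda\Big[1-\sum_z x_z\Big].$$

When all $c_z>0$, the Lagrangian is finite only where all $x_z>0$. Its stationary points are then the pairs $(\boldsymbol x,\lambda)$ with $\boldsymbol x\in\Delta$ strictly positive and

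$$\lambda=\frac{c_z}{x_z}-\frac{a}{\epsilon+x_z}\qquad\text{for all }z.\tag{1}$$

## 3 The M-step under pseudo-Dirichlet priors

We begin with uniqueness, the step for which [2] uses the Mountain Pass Theorem.

**Lemma 1** *If $c_z>0$ for all $z$, and $c_j\ge a$ for some $j$, then $\mathcal L_d$ has at most one stationary point.*

**Proof.** Multiplying (1) by $\epsilon+x_z$ gives

$$\lambda(\epsilon+x_z)=c_z-a+\frac{\epsilon c_z}{x_z}.\tag{2}$$

Taking $z=j$ shows that the multiplier of every stationary point is positive.

Let $(\boldsymbol x,\lambda)$ and $(\boldsymbol y,\mu)$ be stationary points, labeled so that $0<\lambda\le\mu$. If $x_z<y_z$ for some $z$, then passing from $(x_z,\lambda)$ to $(y_z,\mu)$ strictly increases the left side of (2) and strictly decreases the right side, which is impossible. Hence $x_z\ge y_z$ for all $z$. Both vectors sum to one, so $\boldsymbol x=\boldsymbol y$, and then $\lambda=\mu$ by (1). $\square$

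We can now prove Theorem 1 of [2].

**Theorem 1 (Larsson and Ugander)** *Suppose that*

*(i) each word occurs in some document;*

*(ii) all the probabilities $P(z\mid w,d,\theta')$ are positive;*

*(iii) every document satisfies $n(d)>(1-\alpha_d)|\mathcal Z|$.*

*Then for every $d$ the Lagrangian $\mathcal L_d$ has exactly one stationary point $(\boldsymbol x,\lambda)$. The vector $\boldsymbol x$ is strictly positive and is the unique global maximizer of $G_d$ on $\Delta$.*

**Proof.** Let $n(d)>0$. By (ii), all $c_z>0$. By (iii), their average $n(d)/|\mathcal Z|$ exceeds $a$, so Lemma 1 applies. The function

$$e^{G_d(\boldsymbol x)}=\prod_z x_z^{c_z}(\epsilon+x_z)^{-a}$$

is continuous on the compact set $\Delta$, and vanishes exactly where some coordinate does. So a maximizer exists, and every maximizer is strictly positive. By the Lagrange multiplier rule, every maximizer gives a stationary point, and by Lemma 1 there is only one.

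An empty document is allowed by (iii) only if $a<0$. Then $G_d=|a|\sum_z\log(\epsilon+x_z)$, and stationarity reads $\lambda=|a|/(\epsilon+x_z)$ for all $z$. The only solution is the uniform vector, which is the unique maximizer by the AM–GM inequality. $\square$

For a nonempty document, Condition (iii) was used only to obtain

$$\max_z c_z\ \ge\ 1-\alpha_d.\tag{3}$$

The conclusion therefore holds as soon as the largest expected count reaches the penalty weight, whereas (iii) asks the average count to exceed it.

Equation (2) also gives a way to compute the maximizer when all $c_z>0$ and (3) holds. For each $\lambda>0$ it is equivalent to a quadratic equation in $x_z$, whose only positive root is

$$x_z(\lambda)=\frac{c_z-a-\lambda\epsilon+\sqrt{(c_z-a-\lambda\epsilon)^2+4\lambda\epsilon c_z}}{2\lambda}.$$

The comparison in the proof of Lemma 1 shows that $x_z(\lambda)$ is nonincreasing in $\lambda$. The optimal multiplier is the unique positive solution of $\sum_z x_z(\lambda)=1$. Multiplying (1) by $x_z$ and summing shows that it is at most $n(d)+|a||\mathcal Z|$, so it can be found by bisection, as in the convex setting [5].

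Condition (i) is needed only for the topic-vocabulary distributions. Fix a topic $z$ and put $y_w=P(w\mid z)$. Under a symmetric pseudo-Dirichlet prior with parameters $\alpha_z\in\mathbb R$ and $\epsilon_z>0$, the M-step objective is

$$F_z(\boldsymbol y)=\sum_w\big[b_w\log y_w-(1-\alpha_z)\log(\epsilon_z+y_w)\big],\qquad b_w=\sum_d P(z\mid w,d,\theta')\,n(w,d).$$

The next statement includes Theorem 2 of [2], which assumes $\sum_w b_w\ge(1-\alpha_z)|\mathcal W|$.

**Theorem 2** *Suppose that (i) and (ii) hold and that $\max_w b_w\ge1-\alpha_z$. Then $F_z$ has exactly one local maximizer on the simplex. It is strictly positive, it is the global maximizer, and $F_z$ has no other local optimum of finite value.*

**Proof.** By (i) and (ii), all $b_w>0$. Thus $e^{F_z}$ is continuous on the simplex and vanishes exactly on its relative boundary. A global maximizer therefore exists, and no boundary point is a local maximizer. Every interior local optimum gives a stationary point of the Lagrangian. By Lemma 1, with words in place of topics, there is at most one. $\square$

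## 4 Sharpness of the condition

When (3) fails and $\epsilon$ is small, each topic dominates a local maximum of its own.

**Proposition 1** *Let $K=|\mathcal Z|\ge2$, and suppose that $0<c_z<a$ for all $z$. For all sufficiently small $\epsilon>0$, the function $G_d$ has at least $K$ strictly positive local maximizers on $\Delta$.*

**Proof.** Put $s_z=a-c_z>0$ and $s=\min_z s_z$, and let $\epsilon\le1/(2K)$. The function $e^{G_d}$ is a positive multiple of

$$\Phi(\boldsymbol x)=\prod_z\phi_z(x_z),\qquad \phi_z(t)=\frac{\epsilon^{s_z}t^{c_z}}{(\epsilon+t)^a}\le\Big(\frac{\epsilon}{\epsilon+t}\Big)^{s_z}\le1.$$

Fix $j$ and consider the compact set $A_j=\{\boldsymbol x\in\Delta:x_j\ge1/2\}$. It contains the point with $x_z=\epsilon$ for all $z\ne j$. At that point $\phi_z(x_z)=2^{-a}$ for $z\ne j$, and $\phi_j(x_j)\ge2^{-a-c_j}\epsilon^{s_j}$. Hence

$$\max_{A_j}\Phi\ge2^{-aK-c_j}\epsilon^{s_j}.$$

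On the other hand, if $x_j=1/2$, then some $i\ne j$ has $x_i\ge1/(2K)$, so

$$\Phi(\boldsymbol x)\le(2\epsilon)^{s_j}(2K\epsilon)^{s}.$$

For small $\epsilon$ the second bound is below the first. A maximizer of $\Phi$ over $A_j$ then has $x_j>1/2$, so it is a local maximizer on $\Delta$. It is strictly positive because $\Phi>0$ there. No point of $\Delta$ has two coordinates above $1/2$, so different $j$ give different points. $\square$

Thus, for positive counts and at least two topics, the stationary point is unique for every $\epsilon>0$ if and only if (3) holds.

## 5 Discussion

The proof in [2] shows that at any stationary point

$$\frac{\partial^2G_d}{\partial x_z^2}=-\frac{\lambda+\epsilon c_z/x_z^2}{\epsilon+x_z}<0.$$

This is local information, and the Mountain Pass Theorem is what turns it into a global conclusion. However, the numerator is the derivative at $t=x_z$ of $\lambda(\epsilon+t)-\epsilon c_z/t$, and for $\lambda>0$ this function increases on the whole positive half-line. Equation (2) uses that monotonicity directly. The second derivatives, the elimination of a variable and the Mountain Pass Theorem all become unnecessary. The only outside facts left for a nonempty document are the existence of a maximum on a compact set and the Lagrange multiplier rule, both of which the original proof also uses.

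Since the comparison treats one coordinate at a time, symmetry of the prior plays no role. With positive counts and topic-dependent parameters $\alpha_{d,z}\in\mathbb R$ and $\epsilon_{d,z}>0$, the same proof gives a unique stationary point, which is the global maximizer, whenever $c_j\ge1-\alpha_{d,j}$ for a single topic $j$.

Finally, these results concern one M-step, as do those of [2]. They make no claim that EM reaches a global maximum of the full posterior.

## References

[1] T. Hofmann. Unsupervised learning by probabilistic latent semantic analysis. *Machine Learning*, 42:177–196, 2001.

[2] M. Larsson and J. Ugander. A concave regularization technique for sparse mixture models. In *Advances in Neural Information Processing Systems 24*, pages 1890–1898, 2011.

[3] T. Huang, H. Peng, and K. Zhang. Model selection for Gaussian mixture models. arXiv:1301.3558, 2013.

[4] A. Marmin, J.H. de Morais Goulart, and C. Févotte. Majorization-minimization for sparse nonnegative matrix factorization with the $\beta$-divergence. arXiv:2207.06316, 2022.

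[5] M. Patriksson. A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185:1–46, 2008.

[6] V. Leplat, N. Gillis, and J. Idier. Multiplicative updates for NMF with $\beta$-divergences under disjoint equality constraints. arXiv:2010.16223, 2020.
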